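\documentclass{elsart}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{frontmatter}

\title{Circular Strings and Incompressibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gagie showed that an $\ell$th-order Markov process over $n$ characters can be stored in $O(n^{\ell+1/c}\log n)$ bits if code lengths may grow by a factor of $c$ and a small additive constant. We find the optimal exponents for Markov distributions over strings of length $m$, for fixed $c>1$, $\ell\geq1$ and $m\geq\ell+2$, as $n$ grows. When $m>c\ell+1$, the exponent is $\ell+\frac{m/c-\ell}{m-\ell}$ for linear strings but $\frac{(\ell+1)m}{m+c-1}$ for circular strings. The second tends to $\ell+1$ with $m$, however large $c$ is. We also locate, to within a constant factor, the number of circular strings at which $c$ times their empirical entropy starts to bound their Kolmogorov complexity. When $m>c\ell+1$, random strings are not the worst case.
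\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{introduction}

A statistical model helps us compress data only if we can afford to store the model, and over a large alphabet we may have to settle for an approximation. If data are drawn from a distribution $P$ but encoded according to $Q$, then the ideal expected code length is the \emph{cross-entropy}
\[\sum_x P(x)\log\frac1{Q(x)}=H(P)+D(P\|Q)\ ,\]
where $H$ is entropy, $D$ is relative entropy and logarithms are to base $2$. For fixed $c>1$ and $\epsilon>0$, we say $Q$ \emph{approximates} $P$ if
\[D(P\|Q)\leq(c-1)H(P)+\epsilon\ .\]
Gagie~\cite[Lemma~2]{Gag06b} proved that every distribution over $[n]=\{1,\ldots,n\}$ has an approximation that can be stored in $O(n^{1/c}\log n)$ bits. By treating each context separately, he stored $\ell$th-order Markov processes in $O(n^{\ell+1/c}\log n)$ bits. He used this to compare a string's empirical entropy with its \emph{Kolmogorov complexity} $K$, the length of its shortest program~\cite{LV97}, and showed with random strings that the exponent $\ell+1/c$ in that comparison cannot be lowered. As future work, he proposed using Markov processes to store distributions over sets of strings.

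There are two natural ways to obtain a distribution over $[n]^m$ from a table of transition probabilities $q(s\,|\,\alpha)$, where $s\in[n]$ and $\alpha\in[n]^\ell$. A \emph{linear} Markov distribution has the form
\[P(x)=p(x_1\cdots x_\ell)\prod_{i=\ell+1}^m q(x_i\,|\,x_{i-\ell}\cdots x_{i-1})\]
for some initial distribution $p$. A \emph{circular} Markov distribution has the form
\[P(x)\propto\prod_{i=1}^m q(x_i\,|\,x_{i-\ell}\cdots x_{i-1})\ ,\]
with subscripts taken modulo $m$. In other words, we start the process in a uniformly random context and condition on its being back there after $m$ steps. The transition table is the same size in both cases, but circular distributions can be more selective. For example, with $\ell=1$, any linear distribution that can emit CAR and HAT can also emit CAT. A circular one need not, because it can forbid C to follow T. It is forced to emit CAT, however, if we also ask it to emit CUT.

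Circular distributions are a special case of Markov random fields. Let $W_1,\ldots,W_w$ be sets of $k$ positions each, called \emph{windows}, whose union is $[m]$, and let $x[W]$ be the characters of $x$ at the positions in $W$. We say $P$ \emph{factors} over the windows if $P(x)\propto\prod_j\psi_j(x[W_j])$ for some non-negative tables $\psi_j$. A circular distribution factors over the $w=m$ cyclic intervals of length $k=\ell+1$. When the windows are the edges of a simple graph, so that $k=2$, we call $P$ a \emph{pairwise} distribution on that graph.

Each of these families has its own empirical entropy. Following~\cite[Theorem~1]{Gag06b}, for a family $\mathcal P$ and a list $S=x^1,\ldots,x^t$ of strings in $[n]^m$, we define
\[H_{\mathcal P}(S)=\frac1t\inf_{P\in\mathcal P}\sum_{i=1}^t\log\frac1{P(x^i)}\ .\]
We can now ask two questions about $\mathcal P$. How many bits does it take to store approximations of its members? How large must $t$ be before $K(S)<(cH_{\mathcal P}(S)+\epsilon)t$ for every list $S$?

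For unstructured distributions, the first question goes back to Adler and Maggs~\cite{AM01} and Gagie~\cite{Gag06a}. Later, Gagie, Navarro, Nekrich and Ord\'o\~nez~\cite{GNNO15} gave fast prefix codes with the exponent $1/c$, and Adler, Tang and Polyanskiy~\cite{ATP22} studied quantization with small relative entropy. When $c=1$, the second question is one of universal coding. Its threshold is known to be at the number of parameters, both for memoryless sources (see~\cite{SW12}) and for Markov chains~\cite{TJW18}. Kveton et al.~\cite{KBG16} sketched directed graphical models over large alphabets, with guarantees for individual queries. We know of no earlier answer to either question, for $c>1$, for models with cycles.

In this paper we fix $c>1$, $\epsilon>0$, the length $m$ and the order or graph, and let $n$ grow. Hidden constants depend on the fixed parameters. We consider the following families $\mathcal P$, each with an exponent $\sigma$.
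\begin{enumerate}
\item[(L)] The linear distributions with $\ell\geq1$ and $m\geq\ell+2$, for which
\[\sigma=\min\left\{\frac mc,\ \ell+\frac{m/c-\ell}{m-\ell}\right\}\ .\]
\item[(C)] The circular distributions with $\ell\geq1$ and $m\geq\ell+2$, for which
\[\sigma=\min\left\{\frac mc,\ \frac{(\ell+1)m}{m+c-1}\right\}\ .\]
\item[(G)] The pairwise distributions on a graph with $m$ vertices and $w$ edges that is either $\lceil2c\rceil$-connected, or $2$-connected and $2$-balanced, for which
\[\sigma=\min\left\{\frac mc,\ \frac{2w}{w+c-1}\right\}\ .\]
\end{enumerate}
A graph is \emph{$r$-connected} if it has more than $r$ vertices and cannot be disconnected by deleting fewer than $r$ of them. It is \emph{$2$-balanced} if every subgraph with $v\geq3$ vertices and $f$ edges has $\frac{f-1}{v-2}\leq\frac{w-1}{m-2}$; cycles and complete graphs are examples.

In Section~\ref{upper_bounds} we prove that $O(n^\sigma\log n)$ bits suffice to store an approximation of any member of these families. In Section~\ref{lower_bounds} we prove that $\Omega(n^\sigma)$ bits are necessary in the worst case. The approximation may be any distribution over $[n]^m$, and we place no limit on running time. We also show the threshold in the second question is at $t=\Theta(n^\sigma)$ for (C) and (G), and within a logarithmic factor of $n^\sigma$ for (L).

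Thus, for linear strings of fixed length Gagie's exponent can be lowered, by an amount that vanishes as $m$ grows. For circular strings of length $m>c\ell+1$ it cannot be reached by any method. With $\ell=1$, $c=2$ and $m=9$, for example, his exponent is $3/2$, the linear one is $23/16$ and the circular one is $9/5$. For long enough circles, even a thousandfold increase in code length saves almost nothing in the exponent over storing the whole table. This does not conflict with the theorems in~\cite{Gag06b}, which concern one long linear string. Nor could it be seen from uniformly random strings: we show almost all lists satisfy the bound for (C) as soon as $t\in\omega(n^{\ell+1/c})$.

\section{Upper bounds}
\label{upper_bounds}

A small change to a transition table can change a circular distribution drastically, because we condition on an event that may be very unlikely. We therefore store sample strings instead of table entries. The argument combines the method of types~\cite{Csi98} with a standard conversion of codes into predictors (see, e.g.,~\cite{YB99}). The samples play a role like that of fingerprints in the container method~\cite{BMS15,ST15}.

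Consider $w$ windows of size $k$. The \emph{type} of a list of $t$ strings records, for each window, how many times each $k$-tuple appears there. The number of types is at most
\begin{equation}
\label{types}
T(t)=\left(e\left(1+n^k/t\right)\right)^{wt}\ ,
\end{equation}
since there are $\binom{n^k+t-1}{t}$ possibilities for each window. If strings are drawn independently from a distribution that factors, then all lists of the same type are equally likely. Hence, a list's probability is at most the reciprocal of the number of lists of its type.

\begin{lem}
\label{samples}
Let $P$ be obtained by conditioning a distribution that factors on a set $X\subseteq[n]^m$, and let $t\geq1$. There is a distribution $Q$ over $X$ with
\[D(P\|Q)\leq w\log\left(e\left(1+n^k/t\right)\right)\]
that can be computed from $X$, $t$ and a list of fewer than $t$ strings.
\end{lem}

\begin{pf}
Let $R$ be the distribution over $X^t$ that first chooses uniformly among the types occurring in $X^t$, and then chooses uniformly among the lists in $X^t$ of that type. Notice $R$ does not depend on $P$. The product distribution $P^t$ is constant on the lists in $X^t$ of each type, so $P^t(S)\leq T(t)R(S)$ for every $S\in X^t$. By the chain rule,
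\[\sum_{i=0}^{t-1}\mathrm E\left[D\left(P\,\|\,R(\,\cdot\,|\,x^1,\ldots,x^i)\right)\right]=D(P^t\|R)\leq\log T(t)\ ,\]
where $x^1,x^2,\ldots$ are drawn independently from $P$ and $R(\,\cdot\,|\,x^1,\ldots,x^i)$ is the conditional distribution of the next string. For some $i<t$ and some $x^1,\ldots,x^i$, therefore, the relative entropy on the left is at most $\frac1t\log T(t)$. We take that conditional distribution as $Q$.
\qed
\end{pf}

\begin{cor}
\label{comp_fields}
Every distribution in (C) or (G) has an approximation that can be stored in $O(n^\sigma\log n)$ bits.
\end{cor}

\begin{pf}
If $\sigma=m/c$, we apply Gagie's lemma to the alphabet $[n]^m$. Otherwise $\sigma=\frac{kw}{w+c-1}<k$, so $w(k-\sigma)=(c-1)\sigma$.

We store the at most $n^\sigma$ strings with $P(x)\geq n^{-\sigma}$. With each we store an $O(\log n)$-bit number $Q(x)$ between $2^{-\epsilon}P(x)$ and $P(x)$. Let $X$ be the set of the other strings; at least $P(X)$ of $Q$'s probability is left for them. If $P(X)=0$, we spread it evenly and are done.

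If not, let $P'$ be $P$ conditioned on $X$. We apply Lemma~\ref{samples} with $t=\lceil2en^\sigma\rceil$, using $O(n^\sigma\log n)$ more bits. For large $n$ we have $e(1+n^k/t)\leq n^{k-\sigma}$, so we obtain $Q'$ with $D(P'\|Q')\leq(c-1)\sigma\log n$. We spread the remaining probability in proportion to $Q'$. Every string in $X$ has probability less than $n^{-\sigma}$, so $H(P)\geq P(X)\,\sigma\log n$ and
\[D(P\|Q)\leq\epsilon+P(X)D(P'\|Q')\leq\epsilon+(c-1)H(P)\ .\]
\qed
\end{pf}

This proof gives the exponent $\min\{\frac mc,\frac{kw}{w+c-1}\}$ for any $w$ windows of size $k$; connectivity and balance matter only for the lower bounds. For linear strings we can do better, by storing likely prefixes as well as likely transitions.

\begin{lem}
\label{comp_linear}
Every distribution $P$ in (L) has an approximation $Q$ that can be stored in $O(n^\sigma\log n)$ bits. If $m>c\ell$, we can also ensure $Q(x)\geq2^{-\epsilon}P(x)^c$ for every $x$.
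\end{lem}

\begin{pf}
If $m\leq c\ell$, then $\sigma=m/c$ and we again use Gagie's lemma. Otherwise let $\xi=\sigma-\ell=\frac{m/c-\ell}{m-\ell}>0$ and notice
\begin{equation}
\label{xi}
(m-\ell)(1-c\xi)=(c-1)\ell\ .
\end{equation}
Fix a rational $\delta\in(0,1)$ with $(1-\delta)^{2m}\geq2^{-\epsilon}$ and let $\eta=\delta^{\ell+1}$.

For each prefix $ys$ of probability at least $\eta n^{-\sigma}$, we store the conditional probability that the character $s$ follows $y$. We also store each transition probability that is at least $\eta n^{-\xi}$. There are $O(n^\sigma)$ such entries. We round each down to no less than $1-\delta$ times its value, so it takes $O(\log n)$ bits. After a prefix $y$, let $Q$ emit $s$ with probability $\delta/n$, plus $1-\delta$ times a stored value for that event if there is one. Any remaining probability is spread evenly.

Consider $x$ with $P(x)>0$, and call position $i$ \emph{missing} if no value is stored for $x_i$ following $x_1\cdots x_{i-1}$. Write $\log(P(x)/Q(x))$ as a sum over positions. A position that is not missing contributes at most $\epsilon/m$, so we may assume some position is missing. A missing position after the $\ell$th contributes at most $\log(\eta n^{1-\xi}/\delta)\leq(1-\xi)\log n$.

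Let $j$ be the larger of $\ell+1$ and the first missing position. Then $x_1\cdots x_j$ has probability less than $\eta n^{-\sigma}$ under $P$. If $j=\ell+1$, it has probability at least $\eta n^{-\ell-1}$ under $Q$, so the first $j$ positions together contribute at most $(1-\xi)\log n$. If $j>\ell+1$, then only the last of them is missing. Let $\beta\leq m-\ell$ be $1$ more than the number of missing positions after $j$. In both cases,
\[\log\frac{P(x)}{Q(x)}\leq\beta(1-\xi)\log n+\epsilon
\quad\mbox{and}\quad
\log\frac1{P(x)}\geq(\ell+\beta\xi)\log n\ .\]
By (\ref{xi}), $\beta(1-\xi)=\beta(1-c\xi)+(c-1)\beta\xi\leq(c-1)(\ell+\beta\xi)$. Thus $Q(x)\geq2^{-\epsilon}P(x)^c$, which implies $Q$ approximates $P$.
\qed
\end{pf}

We turn now from distributions to lists. For (C) and (G) we can avoid the logarithmic factor by not storing a distribution at all.

\begin{thm}
\label{comp_lists}
If $\mathcal P$ is (C) or (G), then every list $S$ of $t$ strings in $[n]^m$ has
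\[K(S)\leq(cH_{\mathcal P}(S)+\epsilon)t+O(n^\sigma)\ .\]
If $\mathcal P$ is (L), the same holds with $O(n^\sigma\log n)$ as the last term.
\end{thm}

\begin{pf}
For (L) with $m>c\ell$, we store the distribution $Q$ from Lemma~\ref{comp_linear} and the Shannon codeword for $S$ under $Q^t$. Using $\epsilon/2$ in the lemma leaves room for the $O(\log t)$ bits that specify $t$. This works for every $P\in\mathcal P$, which gives the bound.

In the other cases, suppose $S$ contains $u$ distinct strings. Let $S'$ list their first occurrences and let $S''$ be the rest of $S$. Consider any $P\in\mathcal P$, and write $I(\cdot)$ for the sum of $\log(1/P(x))$ over a list. The probabilities of the strings in $S'$ sum to at most $1$, so $I(S')\geq u\log u$.

We first store $n$, $t$, $u$, the positions of the first occurrences, and the number of times each is repeated. This takes
\[2\log\binom tu+O(\log(nt))\leq\epsilon t+O(u+\log n)\]
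bits, because $\binom tu\delta^u\leq(1+\delta)^t$ for every $\delta>0$. All the rearrangements of $S''$ are equally likely, so once $S'$ is known we can specify $S''$ among them in $I(S'')+1$ bits.

It remains to store $S'$. If $\sigma=m/c$, we write it out, using
\[um\log n+O(u)\leq cI(S')+cu\log(n^\sigma/u)+O(u)\]
bits. If $\sigma=\frac{kw}{w+c-1}$, we store its type and its rank among the lists of that type, using at most
\[I(S')+\log T(u)+2\leq cI(S')+\log T(u)-(c-1)u\log u+2\]
bits. By (\ref{types}), $\log T(u)-(c-1)u\log u$ is at most $(w+c-1)u\log(n^\sigma/u)+O(u)$ when $u\leq n^k$, and at most $(c-1)u\log(n^\sigma/u)+O(u)$ when $u>n^k$.

In every case, for some constant $A>0$ and some $z\in O(n^\sigma)$,
\[K(S)\leq cI(S)+\epsilon t+Au\log(z/u)+O(\log n)\ .\]
Since $u\log(z/u)\leq z$, taking the infimum over $P$ finishes the proof.
\qed
\end{pf}

When $m>c\ell+1$, the exponent for (C) exceeds $\ell+1/c$. The next theorem shows that uniformly random lists cannot then give a matching lower bound.

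\begin{thm}
\label{random_lists}
Let $\mathcal P$ be (C) and let $S$ be a list of $t$ strings drawn independently and uniformly from $[n]^m$. If $t\in\omega(n^{\ell+1/c})$ and $n$ is sufficiently large, then $K(S)<cH_{\mathcal P}(S)\,t$ with probability at least $1-2^{-t}$.
\end{thm}

\begin{pf}
The types with fewer than $n^{mt}/(2^tT(t))$ lists account for at most a $2^{-t}$ fraction of all lists. If $S$ has any other type, then
\[H_{\mathcal P}(S)\geq m\log n-m\log\left(e\left(1+n^{\ell+1}/t\right)\right)-1\geq\frac mc\log n+\omega(1)\ .\]
On the other hand, $K(S)\leq tm\log n+O(\log(nt))\leq(m\log n+1)t$.
\qed
\end{pf}

\section{Lower bounds}
\label{lower_bounds}

Regard characters as integers. By the Cauchy--Schwarz inequality,
\[(m-1)\sum_{i=1}^{m-1}(x_{i+1}-x_i)^2-(x_m-x_1)^2\]
is non-negative, and it is $0$ exactly when $x$ is an arithmetic progression. Each of its terms involves two neighbours on a circle. Thus, by weighting pairs of neighbours, we can concentrate a distribution on the $\Theta(n^2)$ progressions. Any two characters determine a progression, so we can then select whichever progressions we like by forbidding pairs, without being forced to accept others. Ruzsa and Szemer\'edi~\cite{RS78} used this kind of rigidity, through Behrend's construction~\cite{Beh46}, to build dense graphs in which each edge lies in one triangle. Gowers and Janzer~\cite{GJ20} extended their result to larger cliques.

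A large set of progressions is still easy to approximate, by the uniform distribution over all of them. We therefore give each character a second, less constrained component. We make it as large as we can while keeping rare the accidents by which CAR, HAT and CUT produce CAT.

An \emph{energy} is a non-negative function $E(x)=\sum_jE_j(x[W_j])$, where the tables $E_j$ hold integers that may be negative. The zeros of an energy form a \emph{ground set}. The \emph{window graph} has vertex set $[m]$ and joins two positions if they share a window. The following lemma is due, in different language, to Vrana and Christandl~\cite{VC16}, who generalized an argument of Strassen's~\cite{Str87} to study quantum entanglement.

\begin{lem}
\label{rigid}
Suppose that $r=m$ or that the window graph is $r$-connected. For every $a\geq1$, there is a ground set in $[a]^m$ of size $\Omega(a^r)$ whose members are determined by their characters at any $r$ positions.
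\end{lem}

\begin{pf}
If $r=m$ we take all of $[a]^m$. Otherwise, by a theorem of Lov\'asz, Saks and Schrijver~\cite{LSS89}, there are vectors $u_1,\ldots,u_m\in\mathbb R^{m-r}$ such that any $m-r$ of them are linearly independent, and $u_i$ is orthogonal to $u_j$ whenever $i$ and $j$ are distinct and non-adjacent. The vectors can be taken to have integer entries~\cite[proof of Theorem~3]{VC16}.

The sum $\sum_ix_iu_i$ takes $O(a^{m-r})$ values on $[a]^m$, so it takes some value $z$ on $\Omega(a^r)$ strings. By linear independence, no two of these agree at $r$ positions. They are the zeros of $\|\sum_ix_iu_i-z\|^2$. This is an energy because, by orthogonality, each of its monomials involves only positions that share a window.
\qed
\end{pf}

For $J\subseteq[w]$, let $W_J=\bigcup_{j\in J}W_j$. Our main construction produces very many ground sets of a prescribed size.

\begin{lem}
\label{many}
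Let $w\geq2$, $k<d\leq m$ and $\gamma=\frac{d-k}{w-1}$. Suppose the window graph is $k$-connected, and is $d$-connected unless $d=m$. Suppose also that every non-empty $J\subseteq[w]$ has
\begin{equation}
\label{balance}
\min\{|W_J|,d\}\geq k+\gamma(|J|-1)\ .
\end{equation}
Then there is a constant $\kappa>0$ with the following property. For $1\leq t\leq\kappa n^k$, there is a set $U\subseteq[n]^m$ with
\[|U|\in\Omega\left(\min\left\{n^d,\ n^{kw}/t^{w-1}\right\}\right)\]
such that at least $(|U|/4)^t$ lists in $U^t$ consist of $t$ distinct strings that form a ground set.
\end{lem}

\begin{pf}
We choose $\kappa$ below. Let
\[b=\min\left\{n,\ \left\lfloor(\kappa n^k/t)^{1/\gamma}\right\rfloor\right\}
\quad\mbox{and}\quad a=\lfloor n/b\rfloor\ ,\]
so that $n/2\leq ab\leq n$ and $tb^\gamma\leq\kappa n^k$. Identify $[a]\times[b]$ with a subset of $[n]$. Apply Lemma~\ref{rigid} to $[a]^m$ with $r=k$ and to $[b]^m$ with $r=d$, and let $U$ consist of the strings whose two components lie in the two resulting sets. Adding the two energies, and giving a large value to any tuple with an unused character, shows $U$ is a ground set. For a constant $C\geq1$ that does not depend on $\kappa$,
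\[a^kb^d/C\leq|U|\leq a^kb^d=(ab)^kb^{\gamma(w-1)}\ .\]
By our choice of $b$, this gives the claimed bound on $|U|$.

The characters at $W_J$ determine the first component of a string in $U$, and leave at most $b^{d-\min\{|W_J|,d\}}$ choices for the second. By (\ref{balance}), a uniformly random string in $U$ therefore agrees with a given string on $W_J$ with probability at most
\[C\,(ab)^{-k}\,b^{-\gamma(|J|-1)}\ .\]

Draw $x^1,\ldots,x^{2t}$ independently and uniformly from $U$. A \emph{collision} consists of a string $y\in U$, a partition of $[w]$ into $g\geq2$ non-empty parts $J_1,\ldots,J_g$, and distinct indices $i_1,\ldots,i_g$, such that $y$ agrees with $x^{i_h}$ on $W_{J_h}$ for each $h$. For a fixed partition, the expected number of collisions is at most
\begin{eqnarray*}
(ab)^kb^{\gamma(w-1)}\left(\frac{2Ct}{(ab)^k}\right)^gb^{-\gamma(w-g)}
&=&2Ct\left(\frac{2Ct\,b^\gamma}{(ab)^k}\right)^{g-1}\\
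&\leq&2Ct\left(2^{k+1}C\kappa\right)^{g-1}\ .
\end{eqnarray*}
There are at most $w^w$ partitions, so with $\kappa=1/(2^{k+3}C^2w^w)$ the expected total is at most $t/2$.

With probability at least $1/2$, then, there are at most $t$ collisions. Deleting one index from each leaves a sublist of at least $t$ strings with no collisions. By the union bound over sublists, $t$ independent strings have no collisions with probability at least $1/\left(2\binom{2t}t\right)\geq4^{-t}$.

Consider a list with no collisions. Its strings are distinct, since a repeated string would give a collision with any partition into two parts. Suppose $y\in U$ agrees on each window with some string in the list, and choose one such string per window. The choices must all be the same, or we would have a collision; since the windows cover $[m]$, $y$ is in the list. Now add to the energy for $U$ the number of windows on which $y$ agrees with no string in the list. The result is an energy whose zeros are exactly the strings in the list.
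\qed
\end{pf}

\begin{thm}
\label{incomp}
Let $\mathcal P$ be (L), (C) or (G). There is a constant $A$ such that, for all sufficiently large $n$ and $1\leq t\leq n^\sigma$,
\begin{enumerate}
\item[(i)] some list $S$ of $t$ strings in $[n]^m$ has
\[K(S)\geq\left(cH_{\mathcal P}(S)+c\log(n^\sigma/t)-A\right)t\ ;\]
\item[(ii)] for any set $\mathcal Q$ of at most $2^t$ distributions over $[n]^m$, there is a $P\in\mathcal P$ such that every $Q\in\mathcal Q$ has
\[D(P\|Q)\geq(c-1)H(P)+c\log(n^\sigma/t)-A\ .\]
\end{enumerate}
\end{thm}

\begin{pf}
We start with (G), where $k=2$. If the graph is $2$-connected and $2$-balanced, we take $d=m$, and (\ref{balance}) is the definition of balance. Otherwise we take $d=\lceil2c\rceil\geq3$. Every vertex then has degree at least $d$, so $w\geq\binom d2$ and $\gamma\leq\frac2{d+1}$. Let $v=|W_J|$. If $v\geq d$, then (\ref{balance}) holds because $|J|\leq w$. If $v<d$, it holds because
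\[\gamma(|J|-1)\leq\frac2{d+1}\left(\binom v2-1\right)=\frac{(v-2)(v+1)}{d+1}\leq v-2\ .\]

For both choices of $d$ we have $\sigma\leq d/c$ and $\sigma\leq\frac{kw}{w+c-1}<k$. Hence Lemma~\ref{many} applies for large $n$ and, since $t\leq n^\sigma$,
\begin{equation}
\label{universe}
\log|U|\geq\min\{d,\ kw-(w-1)\sigma\}\log n-O(1)\geq c\sigma\log n-O(1)\ .
\end{equation}
Call the lists it provides \emph{good}. If $S$ is good and $E$ is its energy, then $P_\lambda(x)\propto2^{-\lambda E(x)}$ belongs to $\mathcal P$. As $\lambda\to\infty$ it tends to the uniform distribution on $S$, so $H_{\mathcal P}(S)\leq\log t$. By counting, some good list has $K(S)\geq t\log(|U|/4)-1$. With (\ref{universe}), this proves (i).

For each $Q\in\mathcal Q$, the products $\prod_iQ(x^i)$ sum to at most $1$ over $U^t$. Therefore, at most $(|U|/16)^t$ lists have a product of $(16/|U|)^t$ or more. Since $2^t(|U|/16)^t<(|U|/4)^t$, some good list has
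\begin{equation}
\label{cross}
\frac1t\sum_{i=1}^t\log\frac1{Q(x^i)}>\log|U|-4
\end{equation}
for all $Q\in\mathcal Q$. For this list and large $\lambda$, the cross-entropy of $P_\lambda$ with each $Q\in\mathcal Q$ also exceeds $\log|U|-4$, while $H(P_\lambda)\leq\log t+1$. With (\ref{universe}), this proves (ii).

Next consider (C), where $w=m$, $k=\ell+1$ and $W_j=\{j,\ldots,j+\ell\}$ modulo $m$. Suppose we delete at most $\ell$ positions. Two consecutive survivors on the circle are adjacent in the window graph unless $\ell$ positions were deleted between them, which happens at most once. Thus the graph is $k$-connected. We take $d=m$, so $\gamma\leq1$. If $W_J=[m]$, then (\ref{balance}) holds because $|J|\leq w$. If not, we cut the circle at an uncovered position. The windows in $J$ become distinct intervals on a line, so $|W_J|\geq k+|J|-1$ and (\ref{balance}) holds again. We apply Lemma~\ref{many} with alphabet size $n'=\lfloor n/m\rfloor$, which does not affect (\ref{universe}).

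We must now replace the $m$ tables $E_j$ of a good list by one table of transition probabilities. Take disjoint copies $\Sigma_1,\ldots,\Sigma_m$ of $[n']$ in $[n]$, and write the $i$th character of each string in $U$ using $\Sigma_i$. Define $F$ on $(\ell+1)$-tuples to equal $E_j$ on $\Sigma_j\times\cdots\times\Sigma_{j+\ell}$, and to exceed $m\max_{j,\alpha}|E_j(\alpha)|$ on all other tuples. The sum of $F$ around a circular string is non-negative. It is $0$ exactly on the $mt$ distinct rotations of the strings in the list.

The numbers $2^{-\lambda F(\alpha s)}$ are positive weights on the edges of the de Bruijn graph on $[n]^\ell$, which is strongly connected. By the Perron--Frobenius theorem, the weighted adjacency matrix has an eigenvalue $\rho>0$ with a positive right eigenvector $f$. Let
\[q(s\,|\,\alpha)=\frac{2^{-\lambda F(\alpha s)}f(\alpha')}{\rho f(\alpha)}\ ,\]
where $\alpha'$ consists of the last $\ell$ characters of $\alpha s$. These are transition probabilities, and the values of $f$ cancel around a circle. The resulting circular distribution $P_\lambda$ therefore tends to the uniform distribution on the $mt$ rotations.

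The argument for (G) now applies with $\log(mt)$ in place of $\log t$. In (\ref{cross}) we replace $Q(x)$ by the total probability $Q^*(x)$ that $Q$ gives to the rotations of $x$. This is valid because $Q^*$ sums to at most $1$ over $U$, and no rotation of $x$ has probability greater than $Q^*(x)$.

Finally, consider (L). Here random lists suffice. Let $S$ be a random $t\times m$ array with independent entries, those in the $i$th column $S_i$ being uniform in $\Sigma_i$; its rows are our strings. Generate a string $X$ as follows. Let $R_1=\cdots=R_\ell$ be a uniformly random row. For $i>\ell$, let $R_i$ be uniform among the rows that agree with $R_{i-1}$ in columns $i-\ell,\ldots,i-1$. Let $X_i$ be the entry $S[R_i,i]$.

Given $S$, the distribution $P_S$ of $X$ is the linear distribution whose initial and transition probabilities are the frequencies in $S$. It needs only one transition table, because a context reveals its position. Given $S$, each $R_i$ is uniform, and $X_{i-\ell}\cdots X_i$ agrees with row $R_i$. So each run of $\ell+1$ positions is distributed in $X$ as it is in a random row. Since $\log(1/P_S)$ is a sum of functions of such runs, $H(P_S)$ is its average over the rows. In particular, $H_{\mathcal P}(S)\leq H(P_S)$.

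Under $P_S$, a row's first $\ell+1$ characters have probability at least $1/t$. Each later character has conditional probability at least the reciprocal of the number of rows sharing its context, and that number has expectation at most $1+t/(n')^\ell$. By Jensen's inequality,
\begin{eqnarray*}
\mathrm E[H(P_S)]&\leq&\log t+(m-\ell-1)\max\{\sigma-\ell,0\}\log n+O(1)\\
&=&\frac mc\log n-\log(n^\sigma/t)+O(1)\ .
\end{eqnarray*}
By counting, $\mathrm E[K(S)]\geq tm\log n'-O(1)$, so some $S$ satisfies (i).

For (ii), let $Z$ be a member of $\mathcal Q$ minimizing $D(P_S\|Z)$, chosen as a function of $S$. The distribution of $(R_i,X_{<i})$ given $S$ depends only on the earlier columns $S_{<i}$. Conditioning does not increase entropy, so
\begin{eqnarray*}
H(X_i\,|\,X_{<i},Z)&\geq&H(X_i\,|\,X_{<i},R_i,S_{<i},Z)\\
&=&\frac1t\sum_{j=1}^tH(S[j,i]\,|\,S_{<i},Z)\ \geq\ \frac1tH(S_i\,|\,S_{<i},Z)\ .
\end{eqnarray*}
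We sum over $i$ and use the fact that $Z$ takes at most $2^t$ values:
\[\mathrm E[H(P_S)+D(P_S\|Z)]\geq H(X\,|\,Z)\geq\frac1tH(S\,|\,Z)\geq m\log n'-1\ .\]
Subtracting $c$ times our bound on $\mathrm E[H(P_S)]$ shows some $P_S$ satisfies (ii).
\qed
\end{pf}

Part (i) shows $K(S)<(cH_{\mathcal P}(S)+\epsilon)t$ fails for some list whenever $t$ is at most a small constant times $n^\sigma$. For (C) and (G), Theorem~\ref{comp_lists} with $\epsilon/2$ shows it holds for every list whenever $t$ is at least a large constant times $n^\sigma$. Part (ii) shows our exponents for storing distributions are optimal.

\begin{cor}
\label{incomp_pds}
For each of (L), (C) and (G), storing an approximation takes $\Omega(n^\sigma)$ bits in the worst case. If we require only $D(P\|Q)\leq(c-1)H(P)+o(\log n)$, it still takes at least $n^{\sigma-o(1)}$ bits.
\end{cor}

\begin{pf}
Descriptions shorter than $t$ bits specify fewer than $2^t$ distributions. If the permitted additive term is $\Delta\geq0$, we apply Theorem~\ref{incomp}(ii), with $A\geq0$ and $t=\lfloor2^{-(A+\Delta+1)/c}n^\sigma\rfloor$.
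\qed
\end{pf}

The hard circular distributions above have very small transition probabilities, but the exponent does not depend on this. It is the same for uniform distributions on the closed walks of length $m$ in subgraphs of the de Bruijn graph. The proof of Corollary~\ref{comp_fields} applies to these unchanged, and for the lower bound we use Behrend's pigeonhole argument~\cite{Beh46}.

Let $h=\lceil\sqrt{\log(2a)}\rceil$ and $a_0=\lfloor a^{1/h}\rfloor$. Apply Lemma~\ref{rigid} to $[a_0]^m$ and take the product of $h$ copies of the resulting set, adding their energies. Each table $E_j$ then takes $O(ha_0^2)$ values. Keep the strings in the product that have the most common vector of values $(E_1,\ldots,E_w)$; there are at least $a^r2^{-O(h)}$ of them. That vector sums to $0$, so every string that has it lies in the product. The set we keep is thus defined by allowed tuples alone. Using such sets in Lemma~\ref{many} makes $C$ and $1/\kappa$ at most $2^{O(\sqrt{\log n})}$. It also makes $U$, each good list and each good list's set of rotations definable by allowed tuples. Theorem~\ref{incomp} follows for these uniform distributions, with $A\in O(\sqrt{\log n})$.

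\section{Future work}
\label{future_work}

Our bounds for storing distributions differ by a factor of $\log n$, and we do not know where in that range the truth lies. The distribution in Lemma~\ref{samples} is defined by counting lists of each type, so it would also be useful to have an efficient decoder with the same space bound.

We have held $m$ fixed while $n$ grows. If instead we fix a positive transition table and let $m$ grow, then closing the circle has a vanishing effect per character. It would be interesting to know what happens when $m$ is polynomial in $n$.

Finally, the upper bound in Corollary~\ref{comp_fields} holds for every graph, but we have matched it only under assumptions of connectivity and balance. For those graphs the exponent depends only on $c$ and the numbers of vertices and edges. We leave open whether there is a combinatorial formula for the exponent of an arbitrary graph.

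\end{document}
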